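\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{natbib,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}

\begin{document}

\title[]{Causal Effect Identification in Alternative Acyclic Directed Mixed Graphs Is Decidable but Provably Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study which causal effects are determined by an alternative acyclic directed mixed graph and the observational distribution. These graphs represent structural equations whose additive errors form a Markov random field. We give a sound and complete decision procedure for smooth nonparametric models, under moment conditions, when the dimensions of the variables are unrestricted. It rests on the fact that every counterexample to identifiability can be replaced by a linear Gaussian one of bounded dimension. We then show that the problem is EXPTIME-hard. Hence, unconditionally and in contrast to Pearl's graphs, no complete polynomial-time algorithm exists. For scalar variables with Gaussian errors, the problem is complete for the universal theory of the reals, even for graphs with a single double edge. Without double edges every effect is identifiable, although the {\em do}-calculus for these graphs may fail to derive it.
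\end{abstract}

\maketitle

\section{\bf Introduction}

Acyclic directed mixed graphs (ADMGs) represent causal models with dependent errors. In the original ADMGs \citep{Richardson2003}, missing bidirected edges stand for marginal independences between the errors. Identification in these graphs is fully understood: the {\em do}-calculus of \citet{Pearl1995} derives every identifiable effect, and identifiability can be decided in polynomial time \citep{TianPearl2002,ShpitserPearl2006,HuangValtorta2006}.

\citet{Pena2016} introduced alternative ADMGs, which generalize the chain graphs of \citet{Andersson2001}. Their errors are additive, and a missing undirected edge stands for independence of two errors given all the others. He adapted the {\em do}-calculus to these graphs and showed that they identify effects that the original ADMGs do not. This raises the question of exactly which effects they identify. \citet{PenaBendtsen2017} gave sufficient graphical criteria, and \citet{Pena2017,Pena2018} gave a sound algorithm. To our knowledge, completeness has been reported only for the effect of one variable on all the others, and it was not known whether the general problem is decidable.

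We show that the problem is decidable but requires exponential time, when the variables may have any dimension and the models are smooth. For scalar variables and Gaussian errors, which is the setting of \citet{Pena2016}, we determine its exact complexity. The closest hardness result that we know of is due to \citet{Dorfler2024}. They prove $\forall\R$-hardness for linear models of original ADMGs when a covariance matrix is part of the input, and they use that matrix to encode equations. In our problem the input is only a graph and a query.

Section \ref{sec:preliminaries} defines the models. Section \ref{sec:graphical} characterizes the graphs in which every effect is identifiable, and shows that the adapted {\em do}-calculus is incomplete. The main results are the complete decision procedures in Section \ref{sec:complete} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:discussion} states what remains open. The proofs are collected in the appendix.

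\section{\bf Preliminaries}\label{sec:preliminaries}

From now on, an ADMG means an alternative one. It is a graph $G$ over a finite set $V$ with directed and undirected edges, no loops and no directed cycles. Two nodes may be joined by an edge of each kind, which we call a double edge. Nodes joined by an undirected edge are neighbours, and $G^u$ is the graph formed by the undirected edges. We write $Pa$, $Ch$, $De$ and $Ne$ for parents, children, descendants and neighbours. A node is its own descendant and ancestor unless we say proper. We omit the braces around singletons.

Each node $A$ is a random vector with values in a Euclidean space $\R^A$ of dimension $d_A \geq 1$. For $S \subseteq V$, the direct sum $\R^S$ of these spaces is regarded as a subspace of $\R^V$. A {\em model} for $G$ is a system
\begin{equation}\label{eq:model}
A = f_A(Pa(A)) + \epsilon_A, \qquad A \in V,
\end{equation}
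where $f=(f_A)$ is continuous, and $\epsilon$ has a continuous and strictly positive density $q$ that satisfies the global Markov property for $G^u$ \citep{Lauritzen1996}. The observational density is $p(v)=q(v-f(v))$. Two models are {\em equivalent} if they have the same dimensions and the same $p$. We consider four classes of models.
\begin{itemize}
\item $\cA$ contains all the models.
\item $\cR$ contains the regular models: $f$ and $q$ are continuously differentiable, and both $\nabla \log q(\epsilon)$ and the Jacobian of $f$ at the random point $V$ have finite moments of all orders.
\item $\cN$ contains the models with centred Gaussian errors.
\item $\cL$ contains the models in $\cN$ whose $f$ is linear. Note that $\cL \subseteq \cR$.
\end{itemize}
A subscript $d$ fixes the dimensions, and the subscript 1 makes every node scalar. Without a subscript the dimensions are unrestricted, as state spaces are in the theory of original ADMGs. The linear and nonlinear models of \citet{Pena2016} correspond to $\cL_1$ and $\cN_1$.

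Let $X$ and $Y$ be disjoint subsets of $V$. Replacing the equations of $X$ by $X=x$ gives a solution $V_x$. The distribution of its subvector $Y_x$ is $p(Y|do(x))$. The effect $p(Y|do(X))$ is {\em identifiable} in a class if any two equivalent models in the class have the same $p(Y|do(x))$ for all $x$. Throughout, $D$ denotes the set of nodes with a directed path to $Y$ that avoids $X$. Thus $Y \subseteq D$, $D \cap X = \emptyset$ and $Pa(D) \subseteq D \cup X$.

A model in $\cL$ is a pair $(\beta,\Omega)$, where $f(v)=\beta v$ and $\Omega$ is the precision matrix of $\epsilon$. The block $\beta_{BA}$ vanishes unless $A \ra B$, and the block $\Omega_{AB}$ vanishes unless $A$ and $B$ are equal or neighbours. Two such models are equivalent if and only if they give $V$ the same precision matrix
\begin{equation}\label{eq:K}
K=(I-\beta)^\top \Omega (I-\beta)=(I-\beta')^\top \Omega' (I-\beta').
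\end{equation}
We write $T=(I-\beta)^{-1}$, $T'=(I-\beta')^{-1}$ and $\Omega(\xi,\zeta)=\xi^\top\Omega\zeta$, and similarly for $\Omega'$ and $K$. The mean of $V_x$ is the unique $v$ such that $v_X=x$ and $(I-\beta)v \in \R^X$.

Finally, $\exists\R$ and $\forall\R$ are the classes of problems that reduce in polynomial time to deciding existential and universal sentences over the ordered field of the reals. They contain NP and coNP respectively, and they are contained in PSPACE \citep{Canny1988}.

\section{\bf Graphical Conditions for Identifiability}\label{sec:graphical}

This section gives one sufficient and one necessary condition, both of which can be checked in polynomial time. Define sets $H(A)$ recursively, children before parents: $H(A)$ is the connected component of $A$ in the subgraph of $G^u$ induced by
\[
A \cup \bigcup_{B \in Ch(A)} H(B).
\]
Let $H_0(A)$ be the component of $A$ in the subgraph of $G^u$ induced by $A \cup Ch(A)$. Then $H_0(A) \subseteq H(A) \subseteq De(A)$.

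\begin{theorem}\label{the:graphical}
If $H(A) \cap D=\emptyset$ for all $A \in X$, then $p(Y|do(X))$ is identifiable in $\cA$. If $H_0(A) \cap D \neq \emptyset$ for some $A \in X$, then it is not identifiable in $\cL_1$.
\end{theorem}

The theorem is an exact criterion whenever $H=H_0$ on $X$. This happens, for instance, if each node in $X$ is a parent of all its proper descendants. If $G$ has no double edge, then $H(A)=A$ for all $A$ by induction. On the other hand, a double edge from $A$ to $B$ puts $B$ in $H_0(A)$. We obtain the following characterization.

\begin{corollary}\label{cor:simple}
In any class between $\cL_1$ and $\cA$, all the effects are identifiable if and only if $G$ has no double edge.
\end{corollary}

The analogous statement for original ADMGs is false, even for linear models. There, the absence of double edges identifies the coefficients almost everywhere \citep{BritoPearl2002}, but not everywhere \citep{Drton2011}.

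The proof of Theorem \ref{the:graphical} adjusts for errors that have been partly recovered. This is related to the auxiliary variables of \citet{Chen2016}. It also uses the uniqueness of triangular transformations between densities \citep{Bogachev2005}, a principle that also underlies counterfactual identification with monotone mechanisms \citep{Nasr2023}.

\begin{figure}
\centering
\begin{tabular}{|c|c|}
\hline
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (1.3,0) (B) {$B$};
\node at (2.6,0) (C) {$C$};
\path[->] (A) edge (B);
\path[->] (B) edge (C);
\path[-] (B) edge [bend right] (C);
\path[-] (A) edge [bend left] (C);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,1.2) (A1) {$A_1$};
\node at (2,1.2) (A2) {$A_2$};
\node at (0,0) (B1) {$B_1$};
\node at (2,0) (B2) {$B_2$};
\path[->] (A1) edge (B1);
\path[->] (A2) edge (B2);
\path[-] (A1) edge (A2);
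\path[-] (A1) edge (B2);
\path[-] (A2) edge (B1);
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{Left: a double edge makes an earlier effect unidentifiable. Right: an identifiable effect escapes the {\em do}-calculus.}\label{fig:examples}
\end{figure}

The left graph in Figure \ref{fig:examples} shows why $H$ is recursive. Let $A$, $C-A$ and $C-B$ be independent standard Gaussians. This distribution is produced by a model in which both coefficients are 0, and by a model in which both are 1. Thus $p(B|do(A))$ is not identifiable, although $H_0(A)=A$.

The right graph has no double edge. Indeed, factorizing $q$ along its undirected path gives
\[
p(b_1,b_2|do(a_1,a_2))=\int p(b_1|a_1,a_2')\,p(b_2|a_1',a_2)\,p(a_1',a_2')\,da_1'\,da_2'.
\]

\begin{theorem}\label{the:calculus}
This effect cannot be reduced to the observational distribution by the three rules of \citet{Pena2016} and the laws of probability. Hence that calculus is incomplete.
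\end{theorem}

\citet{Kivva2026} prove that Pearl's calculus is incomplete when only some marginals are available. In Theorem \ref{the:calculus}, the whole observational distribution is available.

\section{\bf Complete Decision Procedures}\label{sec:complete}

The definition of identifiability quantifies over functions and densities, so it does not provide an algorithm. The next theorem removes these quantifiers.

\begin{theorem}\label{the:regular}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $p(Y|do(X))$ is identifiable in $\cR$.
\item[(b)] $p(Y|do(X))$ is identifiable in $\cL$.
\item[(c)] Any two equivalent models in $\cL$ in which every node has dimension $3^{|V|}$ satisfy $[(I-\beta')T]_{DX}=0$.
\end{itemize}
\end{theorem}

The proof builds two linear Gaussian models out of two regular ones. The new value space of a node is spanned by the products of Jacobians along the directed paths into it, and the new precision matrices are Fisher information matrices. The formula for the score of an additive noise model that we use also appears in causal discovery \citep{Rolland2022}.

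If the errors are Gaussian, then the dimensions need not grow at all.

\begin{theorem}\label{the:gaussian}
For any dimensions $d$, an effect is identifiable in $\cN_d$ if and only if it is identifiable in $\cL_d$.
\end{theorem}

By acyclicity, the entries of $T$ and the interventional means are polynomials in the parameters. Inverses and positive definiteness can be expressed by polynomial equations and inequalities in auxiliary matrices. Hence statement (c) is a universal sentence over the reals of size $2^{O(|V|)}$, and identifiability in $\cL_1$ is one of polynomial size. Deciding these sentences gives sound and complete algorithms.

\begin{corollary}\label{cor:upper}
The classes $\cR$, $\cN$ and $\cL$ have the same identifiable effects, and identifiability in them can be decided in exponential space. Identifiability in $\cN_1$ and $\cL_1$ is a problem in $\forall\R$.
\end{corollary}

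When the answer is positive, any model in the class that reproduces $p$ gives the correct effect.

\section{\bf Lower Bounds}\label{sec:lower}

We now show that an exponential cost is unavoidable.

\begin{theorem}\label{the:exptime}
Deciding whether $p(Y|do(X))$ is identifiable in $\cR$, $\cN$ or $\cL$ is EXPTIME-hard, even if $X$ and $Y$ are single nodes.
\end{theorem}

By the time hierarchy theorem \citep{Hartmanis1965}, there is therefore a constant $c>0$ such that no sound and complete algorithm runs in time $O(2^{|V|^c})$. This conclusion does not depend on any conjecture.

In the reduction, directed paths spell the configurations of an alternating Turing machine. Suppose that two equivalent models disagree at the end of such a path. Positive definiteness then forces a dependence between two errors, and Equation (\ref{eq:K}) propagates it through the graph like a conserved flow. The flow is routed through the ends of the paths that spell the successor configurations, and it can pass only if the models disagree there too.

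For scalar variables, we can match the upper bound of Corollary \ref{cor:upper}.

\begin{theorem}\label{the:scalar}
In any class between $\cL_1$ and $\cA_1$, deciding identifiability is $\forall\R$-hard. This holds for graphs with exactly one double edge and a single node $X$, both when $Y$ is a single node and when $Y=V \setminus X$. In $\cL_1$ and $\cN_1$, the problem is $\forall\R$-complete.
\end{theorem}

Together with Corollary \ref{cor:simple}, this gives a sharp threshold: the problem is trivial with no double edge, and one double edge already makes it $\forall\R$-hard. The theorem also limits the scope of the completeness results that \citet{PenaBendtsen2017} and \citet{Pena2017} report for $Y=V \setminus X$. Unless P $=$ NP, no polynomial-time criterion for that case is exact when the competing models are restricted to one of the classes in Theorem \ref{the:scalar}.

\section{\bf Discussion}\label{sec:discussion}

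Alternative ADMGs identify more effects than their {\em do}-calculus shows, and the identifiable effects can be recognized by an algorithm. However, there is no complete analogue of the polynomial-time algorithms for original ADMGs. Efficient methods must be incomplete or restricted to special graphs, as Theorem \ref{the:graphical} is.

Several questions remain open. For unrestricted dimensions, we have not closed the gap between exponential time and exponential space. For scalar variables with non-Gaussian errors, we have proved hardness but not decidability. In $\cR_1$, statement (c) of Theorem \ref{the:regular} is sufficient for identifiability but not necessary, as the last paragraph of the appendix shows. Finally, our procedures do not return a closed formula for the effect, and they do not address identifiability for almost all parameters.

\section*{\bf Appendix: Proofs}

Fix an ordering of $V$ in which parents precede children. A continuous map $\Psi$ from $\R^S$ to itself is a {\em shear} if each $\Psi_A(e)-e_A$ depends only on the components that precede $A$. Shears form a group and preserve the Lebesgue measure.

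Given equivalent models $(f,q)$ and $(f',q')$, we realize both with the same random vector $V$. Their errors are then related by $\epsilon'=\Phi(\epsilon)$, where $\Phi=(\mathrm{id}-f')\circ(\mathrm{id}-f)^{-1}$ is a shear and $q=q'\circ\Phi$. With $\delta=f-f'$ we have $\epsilon'_A-\epsilon_A=\delta_A(Pa(A))$, which is a function of the errors of the proper ancestors of $A$. We say that $A$ {\em reaches} $B$ if $\Phi_B(e)$ depends on $e_A$.

\begin{lemma}\label{lem:unique}
At most one shear carries a given strictly positive density to a given distribution.
\end{lemma}

\begin{proof}
It suffices to show that a shear $\Psi$ that preserves the density is the identity. Otherwise, let $A$ be the first node that it changes. For almost every value of the earlier components, the conditional distribution of $e_A$ is invariant under translation by $\Psi_A(e)-e_A$. No probability distribution is invariant under a nonzero translation. So this difference vanishes almost everywhere, and everywhere by continuity. This contradicts the choice of $A$.
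\end{proof}

\begin{lemma}\label{lem:agree}
If no node in $X$ reaches a node in $D$, then $Y_x=Y'_x$ for all $x$.
\end{lemma}

\begin{proof}
Let $v=V_x$ and $e=v-f(v)$. Then $e$ and $\epsilon$ agree outside $X$, so $v_D-f'_D(v)=\Phi_D(e)=\epsilon'_D$. Since $v_X=x$ and $Pa(D) \subseteq D \cup X$, these equations say that $v_D$ is also the solution in the second model after the intervention.
\end{proof}

\begin{lemma}\label{lem:adjust}
Let $O$, $S$ and $R$ partition $V$, with no undirected edge between $S$ and $R$, and let $A \in S$. Suppose that $\Phi_Z$ depends only on $e_Z$ for each of $Z=O$, $Z=O \cup A$ and $Z=O \cup A \cup R$. Then $A$ reaches no node in $R$.
\end{lemma}

\begin{proof}
For these three sets, $\Phi_Z$ is a shear of $\R^Z$, so conditioning on $\epsilon_Z$ is the same as conditioning on $\epsilon'_Z$. In both models, the errors of $R$ and $A$ are independent given those of $O$. Hence, for almost every $(e_O,e_A)$, the shear $\Phi_R(e_O,e_A,\cdot)$ carries the distribution of $\epsilon_R$ given $\epsilon_O=e_O$ to that of $\epsilon'_R$ given $\epsilon'_O=\Phi_O(e_O)$. Neither distribution involves $e_A$. The claim follows from Lemma \ref{lem:unique} and continuity.
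\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:graphical}]
Let $U(A)=\bigcup_{B \in Ch(A)} H(B)$. We first show that $B \in H(A)$ implies $H(B) \subseteq H(A)$, assuming this for the children of $A$. If $B \neq A$, then $B \in H(C)$ for some child $C$, so $H(B) \subseteq U(A)$. As $H(B)$ is connected and meets $H(A)$, it lies in $H(A)$.

Now take two equivalent models. We show that $A$ reaches only nodes in $H(A)$, assuming this for all later nodes. A change in $e_A$ alone can be made in two stages. First change $v_A$ while keeping the rest of $v$ fixed. This alters $e$ and $\Phi(e)$ only on $A \cup Ch(A)$. Then restore $e_B$ for each child $B$ in turn, which alters $\Phi(e)$ only on $H(B)$. Hence $A$ reaches only nodes in $A \cup U(A)$.

Put $S=H(A)$, $R=U(A) \setminus S$ and $O=V \setminus (S \cup R)$. By induction and the first paragraph, the nodes in $U(A)$ reach only nodes in $U(A)$, and those in $S \setminus A$ reach only nodes in $S \setminus A$. So Lemma \ref{lem:adjust} applies, and $A$ reaches only nodes in $S$. Lemma \ref{lem:agree} now gives the first claim.

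For the second claim, take a shortest undirected path $A=A_0,\ldots,A_k$ from $A$ to $D$ within $A \cup Ch(A)$. Let $A_i=N_0+\dots+N_i$, where the $N_i$ are independent standard Gaussians. One model takes the $A_i$ themselves as errors. Another has the equations $A_i=A_0+\epsilon'_{A_i}$ for $i \geq 1$. In both, the errors are Markov for the path. Choose a directed path within $D$ from $A_k$ to $Y$, and note that it avoids $A_0,\ldots,A_{k-1}$. In both models, let each further node on it be its predecessor plus independent Gaussian noise, and let all the remaining nodes be independent Gaussian noise. The models are equivalent. Under $do(x)$, the last node of the directed path has mean $0$ in the first and $x_A$ in the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:calculus}]
The rules are read from the following graph. Add a node $I_A$ and an edge $I_A \ra A$ for each $A$, and remove the arrows into $X$. Join two nodes outside $X$ if an undirected path through $X$ connects them, and then remove the undirected edges at $X$.

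Rule 1 removes $Z$ from $p(Y|do(X),Z,W)$ if $Y$ and $Z$ are separated given $X \cup W$. Rule 2 replaces $do(Z)$ by $Z$ in $p(Y|do(X),do(Z),W)$ if $Y$ and $I_Z$ are separated given $X \cup Z \cup W$. Rule 3 removes $do(Z)$ from that term if $Y$ and $I_Z$ are separated given $X \cup W$. We need three facts about separation. A single edge always connects. A path $I_A \ra A \ra B$ connects if $A$ is not in the conditioning set. A path $I_A \ra A - B$ connects if $A$ is an ancestor of the conditioning set.

Take a model in $\cL_1$ in which $\epsilon_{B_1}$ and $\epsilon_{B_2}$ are dependent. In its family of observational and interventional distributions, replace each $p(B_1,B_2|do(a_1,a_2))$ by the product of its marginals, and change nothing else. It suffices to show that the new family satisfies every permitted instance of the rules, because a derivation would then assign the same effect to both families.

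A term is altered only if it intervenes on exactly $\{A_1,A_2\}$ and mentions both $B_1$ and $B_2$. We check that no permitted instance with nonempty $Y$ and $Z$ contains such a term.
\begin{description}
\item[Case 1] $X=\{A_1,A_2\}$. The graph then has the edge $B_1 - B_2$, which excludes Rules 1 and 2. Rule 3 contains no altered term.
\item[Case 2] $X \cup Z=\{A_1,A_2\}$ and $Y \cup W=\{B_1,B_2\}$, in Rule 2 or 3. By symmetry, let $A_1 \in Z$. Rule 3 is excluded by $I_{A_1} \ra A_1 \ra B_1$ if $B_1 \in Y$, and by $I_{A_1} \ra A_1 - B_2$ otherwise. Rule 2 is excluded by the latter path if $B_2 \in Y$. If $Y=B_1$, then it is excluded by $I_{A_2} \ra A_2 - B_1$ when $A_2 \in Z$, and by $I_{A_1} \ra A_1 - B_1$ when $A_2 \in X$. \qedhere
\end{description}
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:regular}]
Statement (a) implies (b) because $\cL \subseteq \cR$.

Suppose that (c) fails. Choose $\xi \in \R^X$ such that $v=T\xi$ satisfies $((I-\beta')v)_D \neq 0$. Under $do(v_X)$, the first model has mean $v$, and the second has a mean $v'$ with $((I-\beta')v')_D=0$. Since $Pa(D) \subseteq D \cup X$, the two means differ in some coordinate of some $B \in D$. Take a directed path within $D$ from $B$ to $Y$. In both models, give each node after $B$ on this path a new coordinate, equal to the previous one plus independent Gaussian noise. The models remain equivalent, and their effects on $Y$ differ. So (b) implies (c).

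Now assume (c), and take two equivalent regular models. Let $J(v)$ and $J'(v)$ be the Jacobians of $f$ and $f'$. Fix $A \in X$ and $\xi \in \R^A$. For each node $B$, let $\mathcal{H}_B$ be the linear span of the $\R^B$-valued functions
\[
v \mapsto J^{(k)}_{B_kB_{k-1}}(v) \cdots J^{(1)}_{B_1B_0}(v)\,\xi,
\]
where $A=B_0 \ra \dots \ra B_k=B$ is a directed path, $k \geq 0$, and each $J^{(i)}$ is $J$ or $J'$. A path is determined by its set of nodes, so $\dim \mathcal{H}_B \leq \sum_k \binom{|V|}{k}2^k=3^{|V|}$. Evaluated at $V$, each member of $\mathcal{H}_B$ is a continuous function of the errors of the proper ancestors of $B$, and it has finite moments of all orders.

Pointwise multiplication by $J$ and $J'$ defines linear operators $\beta$ and $\beta'$ on $\mathcal{H}=\bigoplus_B \mathcal{H}_B$. Their nonzero blocks follow the arrows of $G$. Let $s=\nabla\log q(\epsilon)$, and define
\[
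\Omega(a,b)=E[(a^\top s)(b^\top s)], \qquad a,b \in \mathcal{H},
\]
where $a$ and $b$ are evaluated at $V$. Define $\Omega'$ in the same way from $s'=\nabla\log q'(\epsilon')$. We show that $(\beta,\Omega)$ and $(\beta',\Omega')$ are equivalent linear Gaussian models.

For almost every value of the other errors, $q$ and its gradient in $e_B$ are integrable in $e_B$. So integration by parts gives
\begin{equation}\label{eq:parts}
E[g\,s_B \,|\, \epsilon_{V \setminus B}]=-E[\nabla_B\, g \,|\, \epsilon_{V \setminus B}]
\end{equation}
whenever $g$, as a function of $e_B$, is smooth and bounded with bounded gradient. In particular, $E[s_B|\epsilon_{V \setminus B}]=0$.

Suppose that $B$ precedes $C$ and is not its neighbour. By the local Markov property, $s_B$ does not involve $\epsilon_C$. Neither do the members of $\mathcal{H}_B$ and $\mathcal{H}_C$. Conditioning on $\epsilon_{V \setminus C}$ shows that $\Omega$ vanishes on $\mathcal{H}_B \times \mathcal{H}_C$.

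Next, let $a \in \mathcal{H}$ be nonzero. Let $B$ be the first node with $a_B \neq 0$, and put $g=\arctan(a_B^\top\epsilon_B)$. For each later node $C$, conditioning on $\epsilon_{V \setminus C}$ gives $E[g\,a_C^\top s_C]=0$. Hence, by Equation (\ref{eq:parts}),
\[
E[g\,a^\top s]=-E\left[\frac{\|a_B\|^2}{1+(a_B^\top\epsilon_B)^2}\right]<0.
\]
Thus $a^\top s$ is not almost surely zero, and $\Omega$ is positive definite. The same arguments apply to $\Omega'$.

By the chain rule, $\nabla\log p(V)=(I-J)^\top s=(I-J')^\top s'$. Therefore
\[
\Omega(a-\beta a,b-\beta b)=E[(a^\top\nabla\log p)(b^\top\nabla\log p)]=\Omega'(a-\beta' a,b-\beta' b),
\]
which is Equation (\ref{eq:K}).

Choose bases, and pad each node to dimension $3^{|V|}$ with independent standard Gaussian coordinates. By (c), the function $(I-\beta')T\xi$, which is $v \mapsto (I-J'(v))(I-J(v))^{-1}\xi$, has zero components in $D$. This function is the derivative of $\Phi$ in the direction $\xi$ at the point $v-f(v)$. As $A$ and $\xi$ were arbitrary, no node in $X$ reaches a node in $D$. Lemma \ref{lem:agree} gives (a).
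\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:gaussian}]
One direction follows from $\cL_d \subseteq \cN_d$. For the other, assume identifiability in $\cL_d$ and take two equivalent models in $\cN_d$. Let $P$ be the set of predecessors of a node $A$. The difference $\epsilon'_A-\epsilon_A$ is a function of $\epsilon_P$, so it equals $E[\epsilon'_A|\epsilon'_P]-E[\epsilon_A|\epsilon_P]$. Gaussian regressions are linear. By induction and continuity, $\Phi$ is therefore a linear map $M$. Thus $\Omega=M^\top\Omega'M$ and
\begin{equation}\label{eq:M}
z-f'(z)=M(z-f(z)) \qquad \text{for all } z \in \R^V.
\end{equation}

Fix $x$ and a value of $\epsilon$, and let $v=V_x$ and $v'=V'_x$. Move from $v$ to $v'$ by changing one real coordinate at a time. Let the $i$-th columns of $\beta$ and $\beta'$ be the difference quotients of $f$ and $f'$ in the $i$-th step. If $v_i=v'_i$, use instead any one pair of points that differ only in that coordinate. These matrices follow the arrows of $G$, and $I-\beta'=M(I-\beta)$ by Equation (\ref{eq:M}). So $(\beta,\Omega)$ and $(\beta',\Omega')$ are equivalent models in $\cL_d$.

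By construction, $f(v)-\beta v$ and $f(v')-\beta v'$ equal the same vector $c$. Equation (\ref{eq:M}) gives $f'(v')-\beta'v'=Mc$. Put $u=T(\epsilon+c)=T'(\epsilon'+Mc)$. Then
\[
(I-\beta)(v-u)=v-f(v)-\epsilon \quad\text{and}\quad (I-\beta')(v'-u)=v'-f'(v')-\epsilon'
\]
both lie in $\R^X$. Hence $v-u$ and $v'-u$ are the means of the two linear models under $do(x-u_X)$. They agree on $Y$ by assumption, so $Y_x=Y'_x$.
\end{proof}

Theorem \ref{the:exptime} is proved by reduction from the following problem. We are given alphabets $\Sigma_1,\ldots,\Sigma_n$ with $n \geq 2$ and $|\Sigma_n|=1$, a word $w^* \in \prod_i \Sigma_i$, and a list of rules. A {\em rule} $r$ consists of nonempty sets $r_i \subseteq \Sigma_i^3$ such that distinct triples in $r_i$ differ in all three entries. Three words $(w^0,w^1,w^2)$ {\em obey} $r$ if $(w^0_i,w^1_i,w^2_i) \in r_i$ for all $i$. A set $\cW$ of words is {\em closed} if for every $w^0 \in \cW$ there are $w^1,w^2 \in \cW$ such that $(w^0,w^1,w^2)$ obey some rule.

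\begin{lemma}\label{lem:words}
Deciding whether $w^*$ belongs to a closed set is EXPTIME-hard.
\end{lemma}

\begin{proof}
Every language in EXPTIME is decided by a one-tape alternating Turing machine with polynomial space \citep{Chandra1981}. We may assume that all its computation paths halt, that its head avoids the first and last cells, and that every non-halting configuration has two successors, possibly equal. Write a configuration as the tape content, with the state attached to the scanned symbol, followed by an end marker. Let $w^*$ be the initial configuration.

Consider any three consecutive cells and any content of them with the state in the middle. We create rules that have a single triple at each of these cells, with the given content as first entry, and all the triples $(s,s,s)$ at every other position. A universal state gets one rule, in which $w^1$ and $w^2$ are the two successors. An existential state gets two rules, in which $w^1=w^2$ is one successor or the other. An accepting state gets one rule, with $w^0=w^1=w^2$. A rejecting state gets none.

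The reachable configurations from which the machine accepts form a closed set. Conversely, by induction on the remaining running time, the machine accepts from every reachable configuration that belongs to a closed set.
\end{proof}

From an instance of this problem, we build an ADMG of polynomial size. The index $\tau$ is called the type and ranges over the integers modulo 3. The nodes and arrows are as follows.
\begin{itemize}
\item There is a root $X$, and a {\em word node} $C(\tau,i,s)$ for each $s \in \Sigma_i$. All the arrows $X \ra C(\tau,1,s)$ and $C(\tau,i,s) \ra C(\tau,i+1,s')$ are present. The only word node of type $\tau$ at position $n$ is called $J_\tau$. A word $w$ thus spells a directed path $\pi(\tau,w)$ from $X$ to $J_\tau$.

\item For each type $\tau$ and rule $r$, there is a {\em head} $O(\tau,r)$ and two tracks. Track $k \in \{1,2\}$ has a {\em track node} at position $i$ for each triple $(s_0,s_1,s_2) \in r_i$. We say that this node is {\em matched} with $C(\tau+k-1,i,s_{k-1})$ and with $C(\tau+k,i,s_k)$. The only node of track $k$ at position $n$ is called $P_k(\tau,r)$ and is a child of the head. Within a track, every node at position $i+1$ is a parent of every node at position $i$.

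\item There is a start track $X \ra S_n \ra \dots \ra S_1$. Its node $S_i$ has position $i$ and is matched with $C(0,i,w^*_i)$. We let $Y=S_n$.

\item Every word node or track node $N$ has a new child $\bar N$, called its {\em twin}. Finally, $\bar J_\tau \ra O(\tau,r)$ for all $\tau$ and $r$.
\end{itemize}
The {\em block} $F(\tau,r)$ consists of $O(\tau,r)$, its two tracks and their twins. The block $F_*$ consists of the start track and its twins. Let $F_0$ consist of $X$, the word nodes and their twins. We do not count $F_0$ as a block. The undirected edges are as follows.
\begin{itemize}
\item[(E1)] If the track node $A$ is matched with the word node $C$, then $\bar A - C$ and $A - \bar C$. These edges are called {\em links}.
\item[(E2)] Each block is a clique, and so is $F_0 \setminus \{\bar J_0,\bar J_1,\bar J_2\}$.
\item[(E3)] $O(\tau,r)$ is a neighbour of $\bar J_\tau$, of $X$ and of every word node of type $\tau+2$. Moreover, $X - \bar J_0$.
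\end{itemize}

\begin{lemma}\label{lem:yes}
If $w^*$ belongs to a closed set $\cW$, then $p(Y|do(X))$ is not identifiable in $\cL$.
\end{lemma}

\begin{proof}
Take all the directed paths that start at $X$, except those that begin with $\pi(\tau,w) \ra \bar J_\tau$ for some $\tau$ and some $w \notin \cW$. Each such path $e$ provides a scalar coordinate $x_e$ of its last node. Every node gets at least one coordinate, and $X$ and $Y$ get exactly one each, written $x_0$ and $x_y$. Let $e^-$ be $e$ without its last node, and let $\bar e$ be $e$ extended by the twin of its last node. Define two systems of linear equations by their errors: $\epsilon_0=\epsilon'_0=x_0$ and, for the other paths,
\[
\epsilon'_e=x_e-x_{e^-}, \qquad
\epsilon_e=\begin{cases} x_e & \text{if $e$ ends at a twin, a head or $Y$,}\\ x_e-x_{e^-} & \text{otherwise.}\end{cases}
\]
The coefficient of $X \ra Y$ is 0 in the first system and 1 in the second.

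Call a product of two errors allowed if their nodes are equal or neighbours. Let $\cQ$ and $\cQ'$ be the spaces of quadratic forms in $x$ spanned by the allowed products of unprimed and of primed errors, respectively. By Equation (\ref{eq:K}), it suffices to find a positive definite form in $\cQ \cap \cQ'$.

Call a path special if it ends at $Y$ or at some $\bar J_\tau$. Let $\cQ'_0 \subseteq \cQ'$ be spanned by the allowed primed products with at least one non-special factor. We write $\equiv$ for equality modulo $\cQ+\cQ'_0$. Within each clique in (E2), every coordinate is a sum of unprimed errors of that clique. So every quadratic form in the coordinates of one such clique lies in $\cQ$. Using also the edges $O(\tau,r) - \bar J_\tau$, we get
\begin{equation}\label{eq:free}
(\epsilon'_e)^2 \in \cQ \qquad \text{for every non-special } e.
\end{equation}

Let $a$ and $c$ end at a track node and a word node that are matched. Then $\epsilon_{\bar a}\epsilon_c-\epsilon'_{\bar a}\epsilon'_c=x_a(x_c-x_{c^-})$. If $a \neq y$ and $\bar c$ is one of our paths, then also $\epsilon_a\epsilon_{\bar c}-\epsilon'_a\epsilon'_{\bar c}=(x_a-x_{a^-})x_c$. Under these respective conditions,
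\begin{equation}\label{eq:slide}
x_ax_{c^-} \equiv x_ax_c \qquad\text{and}\qquad x_ax_c \equiv x_{a^-}x_c.
\end{equation}
In words, one factor of a product can be shortened while the other is extended.

Fix a type $\tau$ and $w^0 \in \cW$. Choose $w^1,w^2 \in \cW$ and a rule $r$ that the three words obey. Put $j_k=\pi(\tau+k,w^k)$, and note that all three paths $\bar j_k$ are available. Let $o$ extend $\bar j_0$ by $O(\tau,r)$, and let $p_k$ extend $o$ by $P_k(\tau,r)$. Let $t_k$ extend $p_k$ to position 1 along the triples $(w^0_i,w^1_i,w^2_i)$. Applying (\ref{eq:slide}) at each position gives
\[
x_{p_1}x_{j_0} \equiv x_{t_1}x_0 \equiv x_{p_1}x_{j_1} \equiv x_ox_{j_1} \equiv x_{p_2}x_{j_1} \equiv x_{t_2}x_0 \equiv x_{p_2}x_{j_2} \equiv x_ox_{j_2} \equiv 0,
\]
where the last step holds by (E3). The nodes $\bar J_\tau$, $O(\tau,r)$ and $P_1(\tau,r)$ are pairwise neighbours. Hence
\[
(\epsilon'_{\bar j_0})^2 \equiv (\epsilon'_{\bar j_0}+\epsilon'_o+\epsilon'_{p_1})^2=(x_{p_1}-x_{j_0})^2 \equiv -2x_{p_1}x_{j_0} \equiv 0.
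\]
So $(\epsilon'_e)^2 \equiv 0$ for every special $e \neq y$.

Now let $j=\pi(0,w^*)$, and let $t$ be the path from $X$ to $S_1$. Summing the primed errors along the start track and applying (\ref{eq:slide}) gives
\[
(\epsilon'_y)^2 \equiv (x_t-x_0)^2 \equiv -2x_tx_0 \equiv -2x_yx_j.
\]
Moreover, $\epsilon'_y\epsilon'_{\bar j}=(x_y-x_0)(x_{\bar j}-x_j) \equiv -x_yx_j$, since the other three products lie in $\cQ$. Therefore $(\epsilon'_y-\epsilon'_{\bar j})^2 \equiv 0$.

Let $Q_1$ be the sum of this last square and all the $(\epsilon'_e)^2$ with $e \neq y$ special. It lies in $\cQ'$ and is positive definite in the special primed errors. Since $Q_1 \equiv 0$, there is $Q_0 \in \cQ'_0$ with $Q_1+Q_0 \in \cQ \cap \cQ'$. The form $Q_0$ vanishes when all the non-special primed errors do. So adding a large multiple of the sum of the forms in (\ref{eq:free}) makes $Q_1+Q_0$ positive definite.
\end{proof}

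\begin{lemma}\label{lem:no}
If $p(Y|do(X))$ is not identifiable in $\cL$, then $w^*$ belongs to a closed set.
\end{lemma}

\begin{proof}
Take two equivalent models in $\cL$ with different effects, and put $\Delta=\beta-\beta'$. The only parent of $Y$ is $X$, so $\Delta_{YX} \neq 0$. For a directed path $\pi$ from $N_0$ to $N_k$, let $\cU_\pi \subseteq \R^{N_k}$ be the span of the images of all the products $\beta^{(k)}_{N_kN_{k-1}}\cdots\beta^{(1)}_{N_1N_0}$ along $\pi$, where each $\beta^{(i)}$ is $\beta$ or $\beta'$. For $k=0$, let $\cU_\pi=\R^{N_0}$. Call a word $w$ {\em live} if $\Delta$ does not vanish on $\cU_{\pi(\tau,w)}$ for some $\tau$. We show that the live words form a closed set that contains $w^*$.

{\em Step 1: Local identities.} Give height $0$ to $X$ and height $-n-1$ to the heads. At position $i$, give height $i$ to word nodes and $-i$ to track nodes. Give a twin the height of its parent plus one. Arrows within a block or within $F_0$ raise the height by one, and the heights of the two ends of a link sum to 1.

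Let $A$ lie in a block and $C$ in $F_0$. Call $(A,C)$ {\em clean} in the following cases:
\begin{itemize}
\item $A \in F(\tau,r)$ is not the head, and $C \neq \bar J_\tau$;
\item $A=O(\tau,r)$, and $C$ is $J_{\tau+1}$ or $\bar J_{\tau+1}$;
\item $A \in F_*$ and $C \neq X$.
\end{itemize}
In each case, $A \cup Ch(A)$ and $C \cup Ch(C)$ are disjoint, and every undirected edge between them is a link. Let $h$ be the sum of the heights of $A$ and $C$. For $\xi \in \R^A$ and $\zeta \in \R^C$, Equation (\ref{eq:K}) reads
\[
\Omega(\xi-\beta\xi,\zeta-\beta\zeta)=\Omega'(\xi-\beta'\xi,\zeta-\beta'\zeta).
\]
For a clean pair, only the terms whose heights sum to 1 remain. The case $h=1$ shows that $\Omega$ and $\Omega'$ agree on all the links, except possibly those between $F(\tau,r)$ and $\bar J_\tau$. Define $\kappa(\xi,\zeta)=\Omega(\Delta\xi,\zeta)$. For a clean pair that is not in any $F(\tau,r) \times J_\tau$, we get
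\begin{align}
\kappa(\xi,\zeta)&=-\Omega(\xi,\Delta\zeta) && \text{if } h=0,\label{eq:h0}\\
\Omega(\beta\xi,\beta\zeta)&=\Omega(\beta'\xi,\beta'\zeta) && \text{if } h=-1.\label{eq:h1}
\end{align}

A {\em junction} is a clean pair with $h=-1$ in which neither node is a twin. No junction lies in $F(\tau,r) \times J_\tau$, so (\ref{eq:h1}) holds at every junction. The difference of its two sides equals both $\Omega(\Delta\xi,\beta'\zeta)+\Omega(\beta\xi,\Delta\zeta)$ and $\Omega(\Delta\xi,\beta\zeta)+\Omega(\beta'\xi,\Delta\zeta)$. Applying (\ref{eq:h0}) to each child of $A$ paired with $C$ gives
\begin{equation}\label{eq:flow}
\kappa(\beta\xi,\zeta)=\kappa(\xi,\beta'\zeta), \qquad \kappa(\beta'\xi,\zeta)=\kappa(\xi,\beta\zeta).
\end{equation}
Expand these equations over the children of $A$ and $C$. Only matched pairs of nodes contribute, for the following reasons. A twin in a block has no children, so it contributes nothing. A twin in $F_0$ contributes nothing by (\ref{eq:h0}), since none of its children belongs to the block or has a neighbour in it. If neither node is a twin, then a child of the first is a neighbour of the second only if the two are matched.

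{\em Step 2: Propagation.} Let $\sigma$ range over the directed paths that start at a head or at $Y$ and continue through track nodes. Let $\pi$ range over those that start at $X$ and continue through word nodes. The pair $(\sigma,\pi)$ is a {\em move} if its last nodes are matched. A move is {\em active} if $\kappa$ does not vanish on $\cU_\sigma \times \cU_\pi$. An {\em end} of a move is obtained by deleting the last node of one of its two paths.

Suppose that the last nodes of an end of an active move form a junction. For suitable vectors $\xi$ and $\zeta$ in the spaces $\cU$ of that end, the move contributes a nonzero term to one of the equations (\ref{eq:flow}). Some other term must then be nonzero. Hence another active move has the same end.

{\em Step 3: The live words form a closed set.} Let $\zeta \in \cU_{\pi(\tau,w^0)}$ satisfy $\Delta\zeta \neq 0$, and put $\nu=(T-T')\zeta$. This vector is supported on the proper descendants of $J_\tau$, and it is nonzero because $\nu_{\bar J_\tau}=\Delta\zeta$. The only neighbours of $J_\tau$ among its proper descendants are the twins of the nodes $P_1(\tau,r)$, and $\Omega=\Omega'$ on these links. Hence
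\begin{align*}
0<K(\nu,\nu)&=\Omega((I-\beta)\nu,\zeta)-\Omega'((I-\beta')\nu,\zeta)\\
&=-\sum_r \kappa(\nu_{P_1(\tau,r)},\zeta).
\end{align*}
Fix a rule $r$ whose term is nonzero, and let $\sigma_k$ be the path $O(\tau,r) \ra P_k(\tau,r)$. Since $\nu_{P_1(\tau,r)} \in \cU_{\sigma_1}$, the move $(\sigma_1,\pi(\tau,w^0))$ is active.

We now follow this move by Step 2. A triple in $r_i$ is determined by any one of its entries. So an end whose word path stops at a position $1 \leq i<n$ belongs to at most two moves: one extends the track path, and one extends the word path. Therefore the path $\pi(\tau,w^0)$ is removed one node at a time, while track 1 is extended by triples $(w^0_i,w^1_i,w^2_i) \in r_i$. In particular, such triples exist at every position. They define words $w^1$ and $w^2$ such that $(w^0,w^1,w^2)$ obey $r$.

When the word path is reduced to $X$, the only other move with that end enters type $\tau+1$. Track 1 is then removed while $w^1$ is spelled, so $(\sigma_1,\pi(\tau+1,w^1))$ is active. Deleting $P_1(\tau,r)$ leads to the junction $(O(\tau,r),J_{\tau+1})$, where the only other move is $(\sigma_2,\pi(\tau+1,w^1))$. The same argument on track 2 meets the same triples, and it shows that $(\sigma_2,\pi(\tau+2,w^2))$ is active. Applying (\ref{eq:h0}) to the pairs $(P_k(\tau,r),J_{\tau+k})$ shows that $w^1$ and $w^2$ are live.

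{\em Step 4: The word $w^*$ is live.} Choose $\xi \in \R^X$ with $\Delta_{YX}\xi \neq 0$. Write $\beta\xi=\eta+\zeta$ and $\beta'\xi=\eta'+\zeta'$, where $\eta,\eta' \in \R^Y$ and $\zeta,\zeta'$ are supported on the word nodes at position 1. The vector $\mu=T\eta-T'\eta'$ is nonzero and supported on $F_*$. This block is closed under taking children and contains no neighbour of $X$, so $K(\mu,T\xi)=K(\mu,T'\xi)=0$. Since $(T-T')\xi=\mu+T\zeta-T'\zeta'$, it follows that
\[
K(T\eta-T'\eta',\,T\zeta-T'\zeta')=-K(\mu,\mu) \neq 0.
\]
The only neighbour of $Y$ outside $F_*$ is $\bar J_0$, and $\Omega=\Omega'$ on that link. So $K(T\eta,T\zeta)=\Omega(\eta,\zeta)=0$, and likewise $K(T'\eta',T'\zeta')=0$. Note that $(I-\beta)T'=I-\Delta T'$ and $(I-\beta')T=I+\Delta T$. By (\ref{eq:h0}), the two remaining terms are
\[
K(T\eta,T'\zeta')=\kappa(\eta,(T'\zeta')_{J_0}), \qquad K(T'\eta',T\zeta)=-\kappa(\eta',(T\zeta)_{J_0}).
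\]
One of them is nonzero, and both second arguments of $\kappa$ lie in $\sum_w \cU_{\pi(0,w)}$. So some move $(Y,\pi(0,w))$ is active, and $w$ is live by (\ref{eq:h0}). By Step 2, $\pi(0,w)$ can be removed down to position 1 while the start track is extended. Thus $S_i$ is matched with $C(0,i,w_i)$ for all $i$, which means that $w=w^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:exptime}]
By Lemmas \ref{lem:words}, \ref{lem:yes} and \ref{lem:no}, non-identifiability in $\cL$ is EXPTIME-hard. So is identifiability, because EXPTIME is closed under complementation. Theorems \ref{the:regular} and \ref{the:gaussian} transfer the result to $\cR$ and $\cN$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{the:scalar}]
The upper bound is in Corollary \ref{cor:upper}. For the lower bound, we use the following result of \citet{Kim2024}: given a matroid of rank 3 by the list of its bases, it is $\exists\R$-complete to decide whether it can be represented by vectors in $\R^3$.

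Let $W$ be the ground set. List all the pairs $(Z_k,w_k)$, $1 \leq k \leq m$, where $Z_k$ is a flat of rank at most 2 and $w_k \in W \setminus Z_k$. There are polynomially many, and we list the last one twice. Vectors $\lambda_w \in \R^3$ represent the matroid if and only if
\begin{equation}\label{eq:span}
\lambda_{w_k} \notin \operatorname{span}\{\lambda_w : w \in Z_k\} \qquad \text{for all } k.
\end{equation}
This condition is clearly necessary. Conversely, it makes every basis linearly independent, one element at a time. Any other triple lies in some $Z_k$, whose vectors do not span $\R^3$.

The ADMG has the nodes $W$, $U=\{U_1,U_2,U_3\}$, $C_0,\ldots,C_m$, $Y_0,\ldots,Y_m$ and $S_1,\ldots,S_m$. Its edges are as follows, where $1 \leq k \leq m$.
\begin{itemize}
\item There is a double edge from $C_0$ to $Y_0$.
\item The children of $C_k$ are $C_{k-1}$, $S_k$, $Y_k$, $w_k$ and the nodes in $U$.
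\item Every node in $U$ is a neighbour of every node in $W$. Moreover, $w_k - Y_k$ and $C_k - Y_{k-1}$.
\item $S_k$ is a neighbour of every other node, except $C_k,\ldots,C_m$ and the nodes in $Z_k \cup w_k \cup Y_k$.
\end{itemize}
There is exactly one double edge. We prove two claims, which together give the theorem with $X=C_m$ and either $Y=Y_m$ or $Y=V \setminus C_m$.

{\em Claim 1: If (\ref{eq:span}) has a solution, then $p(Y_m|do(C_m))$ is not identifiable in $\cL_1$.} We construct the two precision matrices as Gram matrices. Let $P=U \cup W \cup \{Y_0,\ldots,Y_m\}$. For $\rho>1$ large enough, there are linearly independent vectors $g_A$, $A \in P$, of squared length $\rho$, such that $\langle g_{U_i},g_w\rangle=(\lambda_w)_i$ and $\langle g_{w_k},g_{Y_k}\rangle=1$, with all the other pairs orthogonal. Let $t_k$ be the vector in their span that has inner product 1 with $g_{Y_k}$ and is orthogonal to the others.

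By (\ref{eq:span}), there is $u_k \in \R^3$ such that $\lambda_w^\top u_k=0$ for all $w \in Z_k$ and $\lambda_{w_k}^\top u_k=\rho^2-1$. Put
\[
y_0=g_{Y_0}, \qquad y_k=g_{Y_k}-\rho\, g_{w_k}+\sum_i (u_k)_i\, g_{U_i} \quad (k \geq 1).
\]
For $k \geq 1$, $y_k$ is orthogonal to $g_A$ for all $A \in Z_k \cup w_k \cup Y_k$. Moreover, $\langle y_k,t_l\rangle$ is 1 if $k=l$ and 0 otherwise.

Let $n_0,\ldots,n_m$ be orthonormal and orthogonal to all the vectors above. Put
\[
h_0=n_0-y_0, \qquad h_k=n_k+n_{k-1}+t_{k-1}+z_k \quad (k \geq 1).
\]
Here the $z_k$ are linearly independent vectors in a further orthogonal space. They are chosen so that $h_1,\ldots,h_m$ are orthogonal with a common squared length $b$, which is possible for large $b$. Note that $h_0$ is orthogonal to $h_1,\ldots,h_m$ too. Finally, put
\begin{equation}\label{eq:gram}
g_{C_k}=n_k, \qquad g_{S_k}=n_k+(b-1)n_{k-1}-y_k-h_k.
\end{equation}
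The vectors $g_A$, $A \in V$, are linearly independent because the $z_k$ are. Let $\Omega$ be their Gram matrix. Let $\Omega'$ be the Gram matrix after each $g_{C_k}$ is replaced by $h_k$.

We check that both matrices vanish for non-neighbours. This holds by construction within $P$ and within $\{C_0,\ldots,C_m\}$. The vector $n_k$ is orthogonal to every $g_A$ with $A \in P$. So is $h_k$, except for $A=Y_{k-1}$, or for $A=Y_0$ when $k=0$. The vector $g_{S_k}$ is orthogonal to $g_A$ for all $A \in Z_k \cup w_k \cup Y_k$, because each of its terms is. Lastly,
\begin{gather*}
\langle g_{S_k},n_k\rangle=1-1=0, \qquad \langle g_{S_k},h_k\rangle=1+(b-1)-b=0,\\
\langle g_{S_k},h_{k+1}\rangle=1-1=0,
\end{gather*}
and each term of $g_{S_k}$ is orthogonal to $n_l$ for $l>k$ and to $h_l$ for $l>k+1$.

By (\ref{eq:gram}) and the definition of $h_0$, each $g_{C_k}-h_k$ is a linear combination of the vectors $g_A$ with $A \in Ch(C_k)$. Take its coefficients as the column $C_k$ of $\beta$. Then $(I-\beta)^\top\Omega(I-\beta)=\Omega'$, so $(\beta,\Omega)$ and $(0,\Omega')$ are equivalent. The coefficient of $C_m \ra Y_m$ is 1 in the first model and 0 in the second. This proves Claim 1.

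{\em Claim 2: If $p(V \setminus C_m|do(C_m))$ is not identifiable in $\cA_1$, then (\ref{eq:span}) has a solution.} Take two equivalent models with different effects. Suppose that $\delta_{Y_{k-1}}$ is constant for some $k \geq 1$. The set $O=(V \setminus De(C_k)) \cup Y_{k-1}$ contains all the neighbours of $C_k$, and Lemma \ref{lem:adjust} applies with $S=C_k$. So $C_k$ reaches no other node and, in particular, $\delta_{Y_k}$ is constant. However, $C_m$ reaches some other node by Lemma \ref{lem:agree}. Therefore $\delta_{Y_k}$ is nonconstant for every $k<m$.

Let $L=V \setminus \{C_0,\ldots,C_m\}$. No node in $L$ has children. A value $c$ of $C_0,\ldots,C_m$ determines their errors $e(c)$ and $e'(c)$, as well as $\delta_L(c)$. Equivalence gives
\[
q(z,e(c))=q'(z+\delta_L(c),e'(c)) \qquad \text{for all } z \in \R^L.
\]
Fix $c$ such that $\phi(z)=q(z,e(c))$ is integrable. For $A \in L$, let $\Gamma_A$ be the set of $\gamma \in \R^L$ such that $\phi(z+\gamma)/\phi(z)$ does not depend on $z_A$. It is a closed subgroup of $\R^L$. By the local Markov property, it contains every vector that vanishes on $A \cup Ne(A)$.

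Moreover, a vector in $\Gamma_A \cap \Gamma_B$ that is supported on $\{A,B\}$ must be zero. To see this, fix the other coordinates so that $\phi$ is integrable in $(z_A,z_B)$. After normalization, this section is a probability density that is invariant under translation by the vector.

For $w \in W$, let $I_w$ be the connected component of the origin in $\Gamma_w \cap \R^U$. As the identity component of a closed subgroup of $\R^3$, it is a linear subspace.

Fix $1 \leq k<m$. Let $c_t$ be $c$ with $t \in \R$ added to the value of $C_k$, and put $\gamma(t)=\delta_L(c_t)-\delta_L(c)$. This is a continuous curve through the origin, supported on $U \cup w_k \cup Y_k \cup S_k$. Passing from $c$ to $c_t$ changes $e$ and $e'$ only at $C_k$ and $C_{k-1}$. Neither of these is a neighbour of a node $A \in W \cup Y_k$. So, up to factors that do not depend on $z_A$,
\begin{align*}
\phi(z+\gamma(t))&=q'(z+\delta_L(c_t),e'(c))\\
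&\propto q'(z+\delta_L(c_t),e'(c_t))=q(z,e(c_t)) \propto \phi(z).
\end{align*}
Hence $\gamma(t) \in \Gamma_A$ for all $A \in W \cup Y_k$.

If $w \in Z_k$, then $w_k$, $Y_k$ and $S_k$ are outside $w \cup Ne(w)$. So the curve $\gamma(t)_U$ lies in $\Gamma_w$, and therefore in $I_w$. Now choose $t$ with $\gamma(t)_{Y_k} \neq 0$, and put $u_k=\gamma(t)_U$. We claim that $u_k \notin I_{w_k}$. Otherwise, both $u_k$ and $\gamma(t)_{S_k}$ would lie in $\Gamma_{w_k} \cap \Gamma_{Y_k}$. Subtracting them from $\gamma(t)$ would leave a nonzero vector in this intersection that is supported on $\{w_k,Y_k\}$, which is impossible.

For each $w$, choose $\lambda_w \in I_w^\perp$ such that $\lambda_w^\top u_k \neq 0$ whenever $k<m$ and $w_k=w$. This is possible because only finitely many proper subspaces of $I_w^\perp$ must be avoided. Then $u_k$ is orthogonal to $\lambda_w$ for all $w \in Z_k$, but not to $\lambda_{w_k}$. This gives (\ref{eq:span}) for $k<m$, and the last pair is a repetition.
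\end{proof}

The proof of Claim 1 works in any dimension in place of 3, provided that $U$ has that many coordinates. If $U_1$ has dimension $|W|$, then linearly independent vectors $\lambda_w$ satisfy (\ref{eq:span}). Thus the Fano matroid, which has no real representation, yields an effect that is identifiable in $\cA_1$ but not in $\cL$. The scalar problem and the problem with unrestricted dimensions are therefore different.

\end{document}
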